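# Justified Representation Is Incompatible with Robustness for Resolute Multiwinner Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an approval-based multiwinner rule can be both proportional and insensitive to small changes in the votes. For resolute rules and an unrestricted number of candidates, the answer is no. Suppose that such a rule satisfies justified representation, or any fixed approximation of it. Then, for every sufficiently large committee size $k$ and every number $n\ge k^2$ of voters, changing one vote can replace $\Omega(k)$ committee members, and adding, removing, or swapping one approval can replace $\Omega(\sqrt k)$ of them. The first bound is optimal up to a constant factor, and it holds on average over random elections with exponentially many candidates. The second improves to $\Omega(k)$ for rules that are independent of losers and, with $2k$ voters, for anonymous rules. Resoluteness is necessary: we give an irresolute rule that satisfies justified representation and has robustness level $1$ whenever $n>k(k+1)$.

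## 1 Introduction

When voters elect a committee, such as a council or a list of projects to fund, we often want every large group of like-minded voters to be represented. We also want the outcome to survive minor errors, so that one misread ballot does not unseat much of the committee. Bredereck et al. [4] measure the latter property by the *robustness level* of a rule, which is the number of members that one elementary change in the votes may replace. Faliszewski, Gawron, and Kusek [7] determined this number for seven approval-based rules. We study it for all proportional rules at once.

### 1.1 Robustness and Proportionality

For committees of size $k$, Approval Voting has robustness level $1$. In contrast, Chamberlin–Courant (CC), Proportional Approval Voting (PAV), their greedy variants, and Phragmén's rule all have level $k$ [7]. The authors of [7] observe that rules aiming at proportionality or diversity tend to behave in this way. Their proofs exploit near-ties under the particular rules, and so leave open whether a better-designed rule could avoid the problem.

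We answer this question for *justified representation* (JR) [1]. It is implied by the other standard axioms of its family, such as PJR, EJR, and core stability. It is satisfied by CC, PAV, GreedyCC, Phragmén's rule, and the Method of Equal Shares, among others [12]. Our lower bounds even hold for $\alpha$-JR, which protects only groups that are $\alpha$ times larger than JR requires.

### 1.2 Our Results

Table 1 lists our results. Besides adding, removing, and swapping one approval, we consider replacing one whole vote. A rule is *resolute* if it always returns a single committee.

| Rules | Voters | One approval | One vote |
|---|---|---|---|
| every resolute $\alpha$-JR rule | each $n\ge k^2$ | $\Omega(\sqrt k)$ (Thm. 3.3) | $\Theta(k)$ (Thm. 3.1) |
| those independent of losers | each $n\ge k^2$ | $\Theta(k)$ (Thm. 3.4) | $\Theta(k)$ |
| those that are anonymous | $n=2k$ | $\Theta(k)$ (Prop. 3.5) | $\Theta(k)$ |
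| an irresolute JR rule | each $n>k(k+1)$ | $1$ | $1$ (Thm. 4.1) |

*Table 1: Robustness levels. In the lower bounds, $\alpha$ is fixed, $k$ is large, and the number of candidates is unrestricted.*

The main results are those in the first row, which assume nothing beyond resoluteness and $\alpha$-JR. Their proofs use $2^{\Theta(n/k)}$ candidates and give very small constants.

The last row explains why they need a new argument. In a large electorate, one can maintain JR along any sequence of changes by replacing one member per step. So no single chain of elections can witness a lower bound. We must use the fact that a resolute rule reaches the same committee regardless of the order in which changes are made.

We work with random elections in which $\alpha$-JR forces a committee to represent almost all voters. We then show that a robust rule cannot coordinate its members well enough to do so. As under a Poisson distribution, if many voters approve at most $j$ members, then many approve at most $j-1$. Iterating this, we find too many unrepresented voters.

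### 1.3 Related Work

Apart from [4, 7], the closest work is that of Kehne, Schmidt-Kraepelin, and Sornat [10]. They give a randomized proportional rule whose output distribution changes by $O(k^3\log k\log(mn)/n)$ in total variation when one vote changes, where $m$ is the number of candidates. They also show that, under JR, one vote must be able to change a candidate's selection probability by $\Omega(k/n)$. For a deterministic rule, this says only that some member changes. We know of no earlier superconstant bound on the robustness level that applies to all resolute JR rules.

Dong and Peters [6] maintain proportional committees as candidates arrive and leave. Dong et al. [5] study paths between proportional committees of a fixed election. Our irresolute rule resembles their constructions in that it withdraws members one at a time and repairs violations greedily.

Sensitivity lower bounds are known for other combinatorial problems [8]. Yoshida and Zhou [14] and Berger et al. [3] obtain them by combining Ramsey's theorem with a shift, and Proposition 3.5 is a direct adaptation of their idea.

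Our main proofs follow a different route. Using overlaps in a random instance to exclude a class of algorithms is in the spirit of Gamarnik and Sudan [9]. Theorem 3.3 borrows size-biasing from Poisson approximation [2] and the coordinate-by-coordinate coupling from Marton [13].

## 2 Preliminaries

We write $[t]=\{1,\ldots,t\}$. Besides Ramsey's theorem, we use two standard facts.

- A binomial variable with mean at most $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$.
- **KKM lemma [11].** Let $\Delta=\{x\in\mathbb R_{\ge0}^d:\sum_i x_i=1\}$, and let $M_1,\ldots,M_d\subseteq\Delta$ be closed. If each $x\in\Delta$ belongs to some $M_i$ with $x_i>0$, then the sets have a common point.

### 2.1 Elections and Rules

An election $E$ has a finite set of candidates, named by positive integers, and voters $1,\ldots,n$. Voter $v$ approves a set $A(v)$ of candidates, called her vote. A rule maps an election and a committee size $k$ to a nonempty family of size-$k$ committees. For a resolute rule $F$, we write $F(E)$ for the winning committee and omit $k$.

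A voter is *unrepresented* if she approves no member of the committee.

**Definition 2.1.** A committee satisfies *$\alpha$-JR* if no candidate is approved by $\alpha n/k$ or more unrepresented voters. A rule satisfies $\alpha$-JR if all its winning committees do. JR means $1$-JR.

Increasing $\alpha$ weakens the requirement, so we take $\alpha$ to be a positive integer.

A rule is *anonymous* if permuting the votes does not affect its output, and *neutral* if it commutes with renaming the candidates. A resolute rule is *independent of losers* if deleting a candidate outside the winning committee does not change this committee.

### 2.2 Robustness Notions

The operations Add and Remove insert and delete one approval, respectively. Swap moves one approval to another candidate within a vote. Vote replaces one vote by an arbitrary one.

**Definition 2.2.** The *Op-robustness level at $(k,n)$* of a rule is the least $\ell$ with the following property. Whenever $E'$ arises from an $n$-voter election $E$ by one operation Op, each winning size-$k$ committee $W$ of $E$ satisfies $|W\setminus W'|\le\ell$ for some winning committee $W'$ of $E'$.

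The level studied in [7] is the maximum over $n$, so our lower bounds apply to it. No level exceeds $k$.

A *toggle* is an Add or a Remove operation. The next lemma lets us treat the three single-approval operations together.

**Lemma 2.3.** *Let $n\ge k^2$ and $\mathrm{Op}\in\{\mathrm{Add},\mathrm{Remove},\mathrm{Swap}\}$. Let $F$ be a resolute $\alpha$-JR rule with Op-robustness level $\ell$ at $(k,n)$. For these $k$ and $n$, there is a resolute $(\alpha+1)$-JR rule $G$ under which each toggle replaces at most $2\ell$ members.*

*Proof.* Add and Remove are inverse to each other, so for them we take $G=F$.

For Swap, we pad the election with a dummy candidate for each voter–candidate pair $(v,c)$. Only $v$ may approve this dummy, and she does so exactly if she does not approve $c$. A toggle in the original election is then a swap in the padded one.

Rule $G$ applies $F$ to the padded election, drops the winning dummies, and fills their seats with the smallest unused original candidates. At most $k\le n/k$ voters approve a winning dummy, so $G$ satisfies $(\alpha+1)$-JR. A toggle removes at most $\ell$ original candidates from the output of $F$ and adds at most $\ell$. Each such removal or addition replaces at most one member of the filled committee. ∎

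### 2.3 Random Elections

Fix $\alpha$ and a number $\varepsilon\le1/8$ whose inverse is a positive integer. Let $k$ be large and let $n\ge k^2$. Asymptotic notation refers to $k\to\infty$, uniformly in $n$ and in the rule. We set

$$
\Lambda=5\alpha,\quad g=\lceil \alpha n/k\rceil,\quad s=4g,\quad p=\varepsilon g/n,\quad m=\varepsilon^{-3g},\quad d=k/\varepsilon .
$$

We will often use the inequalities

$$
ks\le\Lambda n,\qquad kp\le\varepsilon\Lambda,\qquad g\ge\sqrt n .
$$

In the *random election*, each of $n$ voters approves each of $m$ candidates independently with probability $p$. We fix a partition of the candidates into *classes* $C_1,\ldots,C_d$, each of size at least $\lfloor m/d\rfloor$.

Let $H$ be a set of ordered pairs of distinct candidates. For a candidate $a$ and a voter $t$, we say that $H$ *covers* $(a,t)$ if there is a pair $(a,b)\in H$ such that $t$ approves both $a$ and $b$. We write $\operatorname{cov}(H)$ for the number of covered pairs $(a,t)$.

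**Lemma 2.4.** *There is a constant $K=K(\alpha,\varepsilon)$ such that, with probability $1-2^{-\Omega(\sqrt n)}$, the random election has the following properties.*

*(a) Every candidate has at most $s$ approvals.*

*(b) For every set of at least $\varepsilon n$ voters, every class contains a candidate approved by at least $g$ of them.*

*(c) Every $H$ that involves at most $2k$ candidates satisfies*

$$
\operatorname{cov}(H)\le\left(\varepsilon+K|H|/k^2\right)n .
$$

*Proof.* Property (a) fails with probability at most $m(e\varepsilon/4)^{4g}\le\varepsilon^g$.

For (b), fix a set of at least $\varepsilon n$ voters. It contains $g$ disjoint parts, each of size at least $\varepsilon n/(2g)$. A given candidate has an approval in each part with probability at least

$$
(1-e^{-\varepsilon^2/2})^g\ge(\varepsilon^2/4)^g .
$$

Since $m\ge2^g(4/\varepsilon^2)^g$, each class has at least $2n(4/\varepsilon^2)^g$ candidates when $k$ is large. By a union bound, (b) fails with probability at most $d\,2^ne^{-2n}$.

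For (c), there are at most $(m+1)^{2k}2^{4k^2}\le e^{Bn}$ choices of $H$, where $B$ depends only on $\alpha$ and $\varepsilon$. Choose $\eta>0$ such that

$$
(4e\eta\Lambda^2)^{\varepsilon/4}\le e^{-B-1}.
$$

Call $H$ *one-sided* if no candidate occurs in it both as a first and as a second element. Fix a one-sided $H$ with $|H|\le\eta k^2$, and reveal the approvals of its second elements. Suppose that each of them has at most $s$ approvals. Then at most $\eta k^2s$ pairs $(a,t)$ can be covered, and each is covered independently with probability $p$. The mean of $\operatorname{cov}(H)$ is thus at most $\eta\Lambda^2\varepsilon n$, and $\operatorname{cov}(H)\ge\varepsilon n/4$ has probability at most $e^{-(B+1)n}$.

Hence, outside an event of probability $e^{-n}$, property (a) implies $\operatorname{cov}(H)\le\varepsilon n/4$ for all these one-sided sets.

Now take any $H$ with $|H|\le\eta k^2$. Color the candidates red and blue uniformly at random, and keep the pairs whose first element is red and second is blue. The result is one-sided, and each covered pair stays covered with probability at least $1/4$. So $\operatorname{cov}(H)\le\varepsilon n$.

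Finally, if $|H|>\eta k^2$, then (a) gives $\operatorname{cov}(H)\le2ks\le2\Lambda n$. Thus (c) holds with $K=2\Lambda/\eta$. ∎

By (b), every $\alpha$-JR committee leaves fewer than $\varepsilon n$ voters unrepresented. This remains true after deleting approvals, provided that one class keeps all of its approvals.

## 3 Robustness Levels of Resolute Rules

### 3.1 Changing a Vote: A Linear Bound

Let $E$ and $E'$ be independent random elections. We obtain $E^v$ from $E$ by giving voter $v$ her vote from $E'$. We obtain $E^{vw}$ by doing so for both $v$ and $w$.

**Theorem 3.1.** *For each $\alpha$ there are $\varepsilon,\gamma>0$ and $k_0$ such that the following holds. If $k\ge k_0$, $n\ge k^2$, and $F$ is a resolute $\alpha$-JR rule, then*

$$
D:=\frac1n\sum_{v=1}^n\mathbb E\,|F(E)\setminus F(E^v)|\ \ge\ \gamma k .
$$

*In particular, the Vote-robustness level of $F$ at $(k,n)$ is at least $\gamma k$.*

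The idea is as follows. A voter who changes her vote usually brings a new member into the committee. If $D$ is small, then the supporters of this newcomer usually keep their old members too. Moreover, two such changes usually bring in both newcomers. The latter fact prevents the newcomers from concentrating on a small set of poorly represented voters.

*Proof.* Let $u_t(E)$ be the number of members of $F(E)$ that voter $t$ approves in $E$. If $u_t(E)>0$, we call the smallest of these members her *representative*. Two distinct voters are *partners* if they have the same representative. Put

$$
P_j=\frac1n\sum_t\Pr[u_t(E)\le j].
$$

All quantities below are bounded by a polynomial in $n$. So the event that one of the elections $E$, $E^v$, $E^{vw}$ violates Lemma 2.4 contributes $o(1)$ to their expectations.

Property (b) gives $P_0\le2\varepsilon$ for large $k$. Property (a) gives $\sum_tu_t(E)\le\Lambda n$, and hence $P_{2\Lambda}\ge1/2-o(1)$.

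Consider the function

$$
\varphi_\varepsilon(x)=2\varepsilon+\Big(3\Lambda^2\varepsilon+\sqrt{2\Lambda^3x}\Big)^{1/2}.
$$

It is increasing in $x$, jointly continuous in $(\varepsilon,x)$, and zero at $(0,0)$. We can therefore fix $\varepsilon$ so that $2\Lambda$ iterations of $\varphi_\varepsilon$, starting at $2\varepsilon$, give a value below $1/3$.

Let $\gamma=\varepsilon/(K(1+\Lambda))$, and suppose that $D\le\gamma k$. We will show that for each $j\in[2\Lambda]$,

$$
(P_j-P_0)^2\le3\Lambda^2\varepsilon+\sqrt{2\Lambda^3P_{j-1}} . \tag{1}
$$

This implies $P_j\le\varphi_\varepsilon(P_{j-1})$, and so $P_{2\Lambda}<1/3$, a contradiction.

Fix $j$. Let $I$ be a uniformly random set of $k$ voters, independent of $E$ and $E'$.

*Newcomers.* Let $a_v$ be the representative of $v$ in $E^v$, if she has one. Let $T_v$ be the set of her partners $t$ in $E^v$ with $u_t(E^v)\le j$. Every $t\in T_v$ approves $a_v$ also in $E$, because $t\ne v$.

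Suppose that $N$ voters of an election approve between $1$ and $j$ winners. They have at most $k$ representatives, so they form at least $N^2/k-N$ ordered pairs of partners. Each $E^v$ is distributed as $E$, and $\mathbb EN=n(P_j-P_0)$. By convexity,

$$
\mathbb E\sum_{v\in I}|T_v|\ \ge\ n(P_j-P_0)^2-k . \tag{2}
$$

Call $v\in I$ *fresh* if $a_v$ exists, lies outside $F(E)$, and differs from $a_w$ for every other $w\in I$. Given $E$ and $I$, the variables $a_v$ are independent. Each equals a given candidate with probability at most $p$, since it must belong to the new vote of $v$.

Thus $a_v$ exists without $v$ being fresh with probability at most $2kp$. By (a), the voters who are not fresh contribute at most

$$
2k^2ps+o(1)\le2\Lambda^2\varepsilon n+o(1) \tag{3}
$$

to the expectation in (2).

*Members that leave.* Call an ordered pair $(w,v)$ of distinct voters *hostile* if $a_w$ exists and $a_w\notin F(E^{vw})$.

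The pair $(E^w,E^{vw})$ is distributed as $(E,E^v)$. So the probability that $(w,v)$ is hostile equals the probability that the representative of $w$ in $E$ belongs to $F(E)\setminus F(E^v)$. By (a), these probabilities sum to at most $nsD+o(1)$.

Two given voters both belong to $I$ with probability at most $k^2/n^2$. Hence the expected number of hostile pairs within $I$ is at most $\Lambda kD+o(1)$.

Let $H$ consist of the following pairs of candidates:

1. $(a_v,b)$, where $v$ is fresh and $b\in F(E)\setminus F(E^v)$;
2. $(a_w,a_v)$, where $v$ and $w$ are fresh and $(w,v)$ is hostile.

These are pairs of distinct candidates, they involve at most $2k$ candidates, and $\mathbb E|H|\le(1+\Lambda)kD+o(1)$. Applying (c) in $E$, we get

$$
\mathbb E\operatorname{cov}(H)\le2\varepsilon n+o(n). \tag{4}
$$

Let $y_t$ be the number of fresh voters $v$ such that $t\in T_v$ and $H$ does not cover $(a_v,t)$. Fresh voters have distinct candidates $a_v$. So for large $k$, (2)–(4) give

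$$
\mathbb E\sum_ty_t\ \ge\ n\big((P_j-P_0)^2-3\Lambda^2\varepsilon\big). \tag{5}
$$

Suppose that $v$ is counted in $y_t$. Then every member of $F(E)$ approved by $t$ remains in $F(E^v)$, and $t$ additionally approves the new member $a_v$. Since $u_t(E^v)\le j$, we conclude that

$$
y_t>0\quad\text{implies}\quad u_t(E)\le j-1 . \tag{6}
$$

*The second moment.* Suppose that distinct voters $v$ and $w$ are both counted in $y_t$. Then $(w,v)$ is not hostile, as otherwise $H$ would cover $(a_w,t)$. So $a_w\in F(E^{vw})$, and the three distinct voters $v,w,t$ satisfy two conditions:

- $t$ and $v$ are partners in $E^v$;
- $t$ and $w$ approve a common winner in $E^{vw}$.

We count such triples among all voters, disregarding $I$. The pair $(E^v,E^{vw})$ is distributed as $(E,E^w)$. So we may instead count triples in which $t,v$ are partners in $E$ and $t,w$ approve a common winner in $E^w$.

By (a), there are at most $s$ choices of $v$ for each pair $(t,w)$. Since $E^w$ is distributed as $E$, the expected number of these pairs is at most $ks^2$, up to a negligible term. The expected number of triples is therefore at most $ks^3+o(1)$.

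The two conditions do not depend on $I$, so

$$
\mathbb E\sum_ty_t(y_t-1)\le\frac{k^2}{n^2}\,ks^3+o(1)\le\Lambda^3n+o(1).
$$

Under (a) we also have $\sum_ty_t\le ks\le\Lambda n$. Hence $\mathbb E\sum_ty_t^2\le2\Lambda^3n$. By (6) and the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_ty_t\le\sqrt{nP_{j-1}}\cdot\sqrt{2\Lambda^3n}.
$$

Together with (5), this proves (1). ∎

### 3.2 Changing an Approval: A Bound for All Resolute Rules

Votes in the random election are exponentially long, so Theorem 3.1 does not directly bound the effect of one approval. Instead, we use the KKM lemma to find $O(k)$ approvals whose random toggling makes every approved candidate unlikely to win. We then need the following coupling. It shows that conditioning on a typical winner disturbs few other members.

**Lemma 3.2.** *Let $Y$ be a vector of at most $d$ independent random bits. Let $W$ map bit vectors to finite sets, so that flipping one bit changes $W$ by at most $h$ elements in symmetric difference. Put $\pi_a=\Pr[a\in W(Y)]$. One can define, jointly with $Y$, a vector $Y^a$ for each $a$ with $\pi_a>0$, so that $Y^a$ is distributed as $Y$ conditioned on $a\in W(Y)$ and*

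$$
\sum_a\pi_a\,\mathbb E\,|W(Y)\setminus W(Y^a)|\le dh^2 .
$$

*Proof.* We may ignore constant bits. Let $\beta_i=\Pr[Y_i=1]$, and let $\pi_a(z)$ be the probability of $a\in W(Y)$ given that $Y$ starts with the prefix $z$.

Take independent uniform numbers $U_i\in[0,1]$, and set $Y_i=1$ exactly if $U_i\le\beta_i$. If the first $i-1$ bits of $Y^a$ form $z$, set $Y^a_i=1$ exactly if $U_i\le\beta_i\pi_a(z1)/\pi_a(z)$. By Bayes' rule, $Y^a$ has the required distribution.

The vector $Y^a$ starts with $z$ with probability $\Pr[Y\text{ starts with }z]\,\pi_a(z)/\pi_a$. Given this event, the probability of $Y^a_i\ne Y_i$ is

$$
\beta_i(1-\beta_i)\,\frac{|\pi_a(z1)-\pi_a(z0)|}{\pi_a(z)} .
$$

Extending $z1$ and $z0$ by the same random suffix shows that $\sum_a|\pi_a(z1)-\pi_a(z0)|\le h$. Consequently, $\sum_a\pi_a\Pr[Y_i^a\ne Y_i]\le h$ for each $i$. There are at most $d$ bits, and each differing bit accounts for at most $h$ elements of $W(Y)\setminus W(Y^a)$. ∎

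**Theorem 3.3.** *For each $\alpha$ there are $\gamma>0$ and $k_0$ such that, for all $k\ge k_0$ and $n\ge k^2$, every resolute $\alpha$-JR rule has Add-, Remove-, and Swap-robustness levels at least $\gamma\sqrt k$ at $(k,n)$.*

*Proof.* By Lemma 2.3, after increasing $\alpha$ by one it suffices to prove the following. If $G$ is a resolute $\alpha$-JR rule under which each toggle replaces at most $\ell$ members, then $\ell=\Omega(\sqrt k)$.

Fix $\varepsilon<\frac14(4\Lambda)^{-4\Lambda}$ and an election $E$ with the properties in Lemma 2.4. Put $h=2\ell+1$, and suppose for a contradiction that $h^2\le\varepsilon^2k/K$.

*A distribution with no likely winner.* List the $Q_i$ approvals of class $C_i$ in some order. For an integer vector $y$ with $0\le y_i\le Q_i$, let $E_y$ be the election that keeps only the first $y_i$ approvals of each class $C_i$.

Let $W(y)$ consist of the members of $G(E_y)$ that have at least one approval in $E_y$. Changing a coordinate of $y$ by one changes $W(y)$ by at most $h$ elements in symmetric difference.

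For $x$ in the simplex $\Delta$, put $z_i=Q_ix_i/\max_jx_j$. Obtain $Y$ by rounding each $z_i$ independently to a neighboring integer, so that $\mathbb EY_i=z_i$. Define

$$
\mu_i(x)=\mathbb E\,|W(Y)\cap C_i| .
$$

These functions are continuous, they sum to at most $k$, and $\mu_i(x)=0$ whenever $x_i=0$.

The sets $M_i=\{x:\mu_i(x)=\max_j\mu_j(x)\}$ satisfy the assumption of the KKM lemma. Indeed, if the maximum is positive, then any maximizing index has $x_i>0$. If it is zero, then every index is maximizing.

So there is a point $x$ at which all $\mu_i(x)$ are equal, and hence at most $k/d=\varepsilon$. We fix this point and the corresponding random vector $Y$. Every candidate $a$ then satisfies

$$
\pi_a:=\Pr[a\in W(Y)]\le\varepsilon .
$$

*Counting approved members.* Let $u_t(y)$ be the number of members of $W(y)$ that $t$ approves in the full election $E$. Put

$$
\lambda_t=\mathbb Eu_t(Y),\qquad L=\{t:\lambda_t\le2\Lambda\},\qquad P_j=\frac1n\sum_{t\in L}\Pr[u_t(Y)\le j].
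$$

A class with the largest $x_i$ keeps all its approvals in $E_Y$, and a voter with $u_t(Y)=0$ is unrepresented in $E_Y$. So (b) gives $P_0\le\varepsilon$.

By (a) we have $\sum_t\lambda_t\le\Lambda n$. Markov's inequality gives first $|L|\ge n/2$ and then $P_{4\Lambda}\ge1/4$.

*Applying the coupling.* Each coordinate of $Y$ takes at most two consecutive values, so Lemma 3.2 provides vectors $Y^a$. Let $Y'$ be a copy of $Y$ that is independent of $Y$ and of all the $Y^a$. Define

$$
H=\{(a,b):a\in W(Y')\setminus W(Y),\ b\in W(Y)\setminus W(Y^a)\}.
$$

This set involves at most $2k$ candidates, and $\mathbb E|H|\le dh^2\le\varepsilon k^2/K$. Applying (c) in $E$, we obtain $\mathbb E\operatorname{cov}(H)\le2\varepsilon n$.

Fix $j\ge1$. We count the pairs $(a,t)$ such that $a\in W(Y')$, $t\in L$, $t$ approves $a$ in $E$, and $u_t(Y^a)\le j$. Their expected number is

$$
\sum_{t\in L}\sum_{a\in A(t)}\pi_a\Pr[u_t(Y^a)\le j]
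=\sum_{t\in L}\mathbb E\big[u_t(Y)\,\mathbf 1[u_t(Y)\le j]\big]\ \ge\ n(P_j-P_0).
$$

Each counted pair falls under one of three cases.

1. We have $a\in W(Y)$. The expected number of such pairs is at most $s\sum_a\pi_a^2\le s\varepsilon k\le\Lambda\varepsilon n$.
2. The set $H$ covers $(a,t)$. The expected number of such pairs is at most $2\varepsilon n$.
3. Neither holds. Then $W(Y^a)$ contains every member of $W(Y)$ that $t$ approves, and also the new member $a$. So $u_t(Y)\le j-1$. As $Y'$ is independent of $Y$, the expected number of such pairs is at most $\sum_{t\in L}\lambda_t\Pr[u_t(Y)\le j-1]\le2\Lambda nP_{j-1}$.

Altogether, $P_j\le2\Lambda P_{j-1}+(\Lambda+3)\varepsilon$. By induction, $P_j\le(4\Lambda)^j\varepsilon$. This gives $P_{4\Lambda}<1/4$, a contradiction. Hence $2\ell+1>\varepsilon\sqrt{k/K}$. ∎

### 3.3 Changing an Approval: Linear Bounds under Standard Axioms

Either independence of losers or anonymity suffices for a linear bound. The former works in all large electorates.

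**Theorem 3.4.** *For each $\alpha$ there are $\gamma>0$ and $k_0$ such that, for all $k\ge k_0$ and $n\ge k^2$, every resolute $\alpha$-JR rule that is independent of losers has Add-, Remove-, and Swap-robustness levels at least $\gamma k$ at $(k,n)$.*

*Proof.* Let $F$ be such a rule, with level $\ell$ for one of the three operations. Let $G$ be the rule constructed in Lemma 2.3. We use the random election from Theorem 3.1 for $\alpha+1$, so that $G$ has $D=\Omega(k)$.

We pass from $E$ to $E^v$ by resampling the approval of $v$ for one candidate $c$ at a time. The two elections around each step form an exchangeable pair, and each is distributed as $E$.

Suppose that the step changes the output of $G$. Then the approval was toggled. Moreover, in at least one of the two elections, $F$ selects $c$ or, in the Swap case, the dummy of $(v,c)$. Otherwise we could delete these losers and obtain identical elections.

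By exchangeability, the step therefore changes the output with probability at most

$$
2\Big(\Pr[c\in G(E)\cap A(v)]+p\Pr[c\in G(E)]+\Pr[\text{the dummy of }(v,c)\text{ wins}]\Big),
$$

where the last term appears only for Swap.

Summing over $c$ and averaging over $v$, we find that the expected number of steps that change the output is at most $2(\Lambda+kp+k/n)+o(1)\le4\Lambda$. Each of them replaces at most $2\ell$ members. Thus $D\le8\Lambda\ell$, and $\ell=\Omega(k)$. ∎

For anonymous rules we adapt the argument of [3, 14]. It uses a small electorate and a Ramsey number of candidates.

**Proposition 3.5.** *Every anonymous resolute $\alpha$-JR rule has Add-, Remove-, and Swap-robustness levels at least $k/(16\alpha^2)-1$ at $(k,2k)$.*

*Proof.* We may assume that $k\ge2\alpha$. Let $n=2k$ and $g=2\alpha$. For candidates $x_1<\cdots<x_n$ in a large set $[m]$, form the election over $[m]$ in which $x_i$ is approved by voters $i,\ldots,i+g-1$ modulo $n$. There are no other approvals.

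Color $\{x_1,\ldots,x_n\}$ by the set $S$ of indices $i$ for which $x_i$ wins. By Ramsey's theorem, for large $m$ there are $x_1<\cdots<x_{n+1}$ whose $n$-element subsets all have the same color $S$.

Compare the elections for $x_1,\ldots,x_n$ and for $x_2,\ldots,x_{n+1}$. Up to a cyclic renaming of the voters, the second arises from the first by moving $g$ approvals from $x_1$ to $x_{n+1}$. This takes $g$ swaps or $2g$ toggles. Candidate $x_i$ loses its seat whenever $i\ge2$, $i\in S$, and $i-1\notin S$.

At least $k$ indices lie outside $S$. No $2g-1$ cyclically consecutive indices do, since the $g$ supporters of the middle candidate would then be unrepresented. So the complement of $S$ has at least $k/(2g)$ maximal cyclic intervals, and at least $k/(2g)-1$ candidates lose their seats. Dividing by $2g$ gives the bound. ∎

## 4 A Robust Irresolute Rule

Definition 2.2 lets an irresolute rule choose the new committee with knowledge of the old one. This freedom removes the obstacle in large electorates.

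**Theorem 4.1.** *There is an anonymous and neutral irresolute JR rule whose Vote-robustness level at $(k,n)$ is at most*

$$
\min\{q,\lceil(k+2)/q\rceil\},\qquad\text{where }q=\lceil n/k\rceil .
$$

*This bound is at most $\lceil\sqrt{k+2}\,\rceil$ for all $n$, and it equals $1$ for $n>k(k+1)$.*

*Proof.* Let $r=\lceil(k+2)/q\rceil$, and first assume that $r\le q$.

An *arrangement* consists of disjoint, possibly empty groups of at most $q$ voters each. Every group has a *delegate*, a candidate approved by all its voters. At most one group is *closing*, and the others are *open*. Voters outside the groups are *free*, and we require that no $q$ free voters approve a common candidate.

Let $h$ be the number of open groups, and let $\delta$ be the sum of $q-|X|$ over the open groups $X$. An arrangement is *balanced* if it has at most $k$ groups and

$$
\Phi:=r\delta-h\le0 .
$$

Our rule returns all size-$k$ committees that contain the delegates of some balanced arrangement. Such an arrangement exists, as we can greedily form open groups of exactly $q$ voters. The rule is anonymous and neutral. It satisfies JR because every unrepresented voter is free.

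To *release* a voter, we remove her from her group, if she has one. If some $q$ free voters now approve a common candidate, they form a new open group with this delegate. Every such set of $q$ voters contains the released voter, so one new group restores the requirement on free voters.

Start with a balanced arrangement and let one voter change her vote. We first release her. Removing her from her group raises $\Phi$ by at most $r$. Then, while $\Phi>0$, we perform the applicable step:

1. If no group is closing, declare some open group with fewer than $q$ voters to be closing. Such a group exists because $\delta>0$.
2. If the closing group is nonempty, release one of its voters.
3. If the closing group is empty, discard it.

The loop terminates because every group it creates is full. No step increases $\Phi$, and each new group decreases it by one. So the entire update creates at most $r$ new groups.

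At the end we have $r\delta\le h$ and $hq-\delta\le n\le kq$. If $h>k$, these inequalities give $h\ge(k+2)(h-k)$, which is impossible. Thus $h\le k$.

If $h=k$, then at most $\delta\le k/r<q$ voters lie outside the open groups, so we can discard the closing group, if there is one. In either case we have a balanced arrangement with at most $r$ new delegates. We seat all its delegates and fill the remaining seats with members of the old committee.

If $r>q$, we define the rule using only arrangements whose groups are all open and full. After a vote changes, we release its voter, then release the rest of her former group, and discard that group. This creates at most $q$ new groups, and there are at most $n/q\le k$ groups in total. ∎

## 5 Conclusion and Further Work

The fragility that Faliszewski, Gawron, and Kusek found in particular rules cannot be removed by designing a better resolute rule. With an unrestricted number of candidates, even approximate justified representation lets one voter replace a constant fraction of a large committee. In large electorates, remembering the previous committee reduces this to one seat.

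Three questions remain open. First, for single approvals and arbitrary resolute rules, our bound of $\Omega(\sqrt k)$ does not match the trivial upper bound of $k$. Second, our constructions use at least exponentially many candidates, and we do not know the best level when their number is polynomial in $k$. Third, we do not know whether Theorem 4.1 extends to EJR.
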